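# Increasing versus Alternating ADMM Penalties for Massive Data Classification

Claude

*Autonomous unpublished manuscript*

**Abstract.** Fast polynomial kernel classification (FPC) minimizes an unregularized hinge risk over polynomials with the alternating direction method of multipliers (ADMM). Its cost is nearly linear in the sample size $m$ only if few iterations are needed. We determine how the number of iterations needed for statistical accuracy depends on the ADMM penalty, for a fixed degree and nondegenerate data. The default penalty needs $\Theta(m\log m)$ iterations, and the default stopping rule returns essentially a least-squares fit. A linearly increasing penalty reduces the excess hinge risk of the last iterate at the rate $k^{-4}$ and needs $O((m/\log m)^{1/4})$ iterations. No preassigned nondecreasing penalty improves this order. In contrast, a penalty that alternates between two values needs only $\Theta(\log m)$ iterations. We also determine, up to a logarithmic factor, how the gain depends on the ratio of the two values.

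## I. Introduction

When a training set has millions of points, a learning algorithm is judged largely by the number of passes it makes over the data. ADMM is popular in this setting because each iteration is a single cheap pass, even for a nonsmooth loss [2], [3]. The number of iterations, however, is sensitive to the penalty parameter.

Zeng, Wu, Lin and Zhou [1] built FPC on this solver. They proved that ADMM converges for every constant penalty $\beta>0$, and they derived learning rates for the exact empirical minimizer. They recommended $\beta=1$ and observed that their stopping rule is met after about five iterations. These results leave a question open: *how many iterations does FPC need to become as accurate as the empirical minimizer, and which penalties make this number small?*

We answer this question for a fixed polynomial degree. The accuracy in question is of order $\sqrt{\log m/m}$ in the coefficients, which is what the empirical minimizer achieves with confidence $1-1/m$. Below, $b$ is a sufficiently large constant.

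| Penalty at iteration $k$ | Iterations |
|---|---|
| $\beta_k=1$, the default of [1] | $\Theta(m\log m)$ |
| Any preassigned nondecreasing sequence | $\Omega((m/\log m)^{1/4})$ in the worst case |
| $\beta_k=(b+k/b)/m$ | $O((m/\log m)^{1/4})$ |
| $\beta_k=1,\ b/m,\ 1,\ b/m,\dots$ | $\Theta(\log m)$ |

The best bound we know from earlier ADMM theory is $m^{1/2}$ up to logarithms [8]. The table shows that the optimal exponent for nondecreasing penalties is $1/4$, and that an oscillating penalty is exponentially faster than all of them.

Section II explains what the default solver computes and describes our approach. Section III treats general penalty schedules and discusses earlier work. Section IV gives the complexity bounds, and Section V concludes. The proofs are in the appendices.

## II. Motivation and Roadmap

### A. FPC and its solver

Let $(x_i,y_i)_{i=1}^m$ be independent samples from a distribution $\rho$ on $X\times\{-1,1\}$, where $X\subset\mathbb R^d$ is the standard simplex. Fix a degree $s\ge1$ and centers $\eta_1,\dots,\eta_n$ such that the functions $(1+\eta_j\cdot x)^s$ form a basis of the polynomials of degree at most $s$. Put
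$$
z=y\big((1+\eta_j\cdot x)^s\big)_{j=1}^n,\qquad f_u(x)=\sum_ju_j(1+\eta_j\cdot x)^s,\qquad r(u)=1-z\cdot u .
$$
Let $B$ bound the Euclidean norm $|z|$. We write $\mathbf P_m$, $\mathbf E_m$ and $\|\cdot\|$ for the empirical measure, mean and $L^2$ norm. The two hinge risks are
$$
F(u)=\mathbf E\,r(u)_+,\qquad F_m(u)=\mathbf E_m\,r(u)_+ .
$$

Let $A_{ij}=(1+\eta_j\cdot x_i)^s$. FPC starts from $(u^0,v^0,w^0)=(0,y,0)$ and iterates
$$
\begin{aligned}
u^k&=(\beta_kA^TA+\alpha I)^{-1}(\alpha u^{k-1}+\beta_kA^Tv^{k-1}-A^Tw^{k-1}),\\
v^k&=\arg\min_v\Big\{\tfrac1m\textstyle\sum_i(1-y_iv_i)_++\tfrac{\beta_k}2|v-Au^k-w^{k-1}/\beta_k|^2\Big\},\\
w^k&=w^{k-1}+\beta_k(Au^k-v^k).
\end{aligned}\tag{1}
$$
The only change from [1] is that $\beta_k$ may depend on $k$. We assume $0<\alpha\le1$; the default is $\alpha=1$.

### B. Motivations

For a constant penalty, [1] stops as soon as
$$
\Delta_k=\alpha|u^k-u^{k-1}|^2+\beta|v^k-v^{k-1}|^2+\beta^{-1}|w^k-w^{k-1}|^2<5\times10^{-4}.
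$$
Note that $u^1$ is the ridge regression fit to the labels.

**Proposition 1.** *For every data set and every constant penalty $\beta$,*
$$
\Delta_2\le\frac{17}{m\beta},\qquad \|f_{u^k}-f_{u^1}\|\le\frac{2(k-1)}{m\beta}.
$$

Thus, for $\beta=1$ and $m>34000$, the algorithm as stated in [1] stops by its second iteration on all data. Its output is within $2/m$ of the ridge fit. Lemma 2 below shows that this fit stays a fixed distance from the minimizer of $F$. The early stop therefore does not signal convergence.

### C. Two clocks

Let $\Pi$ be the projection onto $[0,1]$, applied at each sample point. Set $\Sigma_m=\mathbf E_mzz^T$ and
$$
\gamma_k=\frac1{m\beta_k},\quad \lambda_i^k=-my_iw_i^k,\quad \nu_i^k=1-y_iv_i^k,\quad g^k=\mathbf E_m[z\lambda^k],\quad Q_k=\Sigma_m+\alpha\gamma_kI .
$$

**Lemma 1.** *We have $\lambda^0=\nu^0=0$ and, for $k\ge1$,*
$$
Q_ku^k=\alpha\gamma_ku^{k-1}+\mathbf E_m[z(1-\nu^{k-1}+\gamma_k\lambda^{k-1})],\tag{2}
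$$
$$
\lambda^k=\Pi\big(\lambda^{k-1}+r(u^k)/\gamma_k\big),\qquad \nu^k=r(u^k)-\gamma_k(\lambda^k-\lambda^{k-1}),\tag{3}
$$
$$
Q_{k+1}(u^{k+1}-u^k)=\gamma_{k+1}g^k+\gamma_k(g^k-g^{k-1}).\tag{4}
$$

This is the familiar primal-dual form of ADMM [13]. Lemma 1 and Proposition 1 are proved in Appendix A.

The coefficients move on the clock $\sum\gamma_k$, and the multipliers move on the clock $\sum1/\gamma_k$. To remove an error of size $\varepsilon$, the multipliers must first resolve the points within $\varepsilon$ of the margin, which takes about $1/\varepsilon$ on the second clock. The coefficients must then respond, which takes about one unit on the first. With a nondecreasing penalty these two tasks compete, and the best compromise costs $\varepsilon^{-1/2}$ iterations. An alternating penalty performs each task in a bounded number of iterations. The next two sections make this picture precise.

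## III. FPC with a Penalty Schedule

### A. On convergence for general schedules

**Definition 1.** The distribution $\rho$ is *regular*, with constants $\kappa,\Lambda>0$, if $F$ has a minimizer $u^*$ such that
$$
\mathbf P(|r(u^*)|\le t)\le\Lambda t\quad(t>0),\qquad F(u^*+e)-F(u^*)\ge\kappa|e|^2\quad(|e|\le1).
$$

Write
$$
r^*=r(u^*),\qquad \lambda^*=\mathbf 1\{r^*>0\},\qquad \tau=\sqrt{\log m/m}.
$$
Regularity gives $\mathbf E[z\lambda^*]=0$, and hence
$$
F(u^*+e)-F(u^*)\le B|e|\,\mathbf P(|r^*|\le B|e|)\le\Lambda B^2|e|^2.\tag{5}
$$
So accuracy $\varepsilon$ in $u$ corresponds to excess hinge risk of order $\varepsilon^2$ within the polynomial class.

The constants $c,C$, and those implicit in $\lesssim$, depend only on $n,B,\kappa,\Lambda$. Where a particular distribution $\rho_0$ is named, they may also depend on $\rho_0$ and the features. They never depend on $m$, $\alpha$ or the penalties, and $m$ is assumed large. *With high probability* means on an event of probability at least $1-1/m$ that does not depend on the penalties.

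**Theorem 1.** *Let $\rho$ be regular. There is a constant $a>0$ such that the following holds with high probability. Suppose that the iterations are split into consecutive finite blocks $I_1,I_2,\dots$ with $a\le\sum_{k\in I_j}\gamma_k\le2a$. Put $h_0=1$ and $h_j=\big(\sum_{k\in I_j}1/\gamma_k\big)^{-1}$. Then*
$$
|u^k-u^*|\le C\Big(\max_{0\le i<j}\mathrm e^{-c(j-i)}h_i+\tau\Big)\qquad\text{for all }k\in I_j .
$$

The proof is in Appendix B. The theorem assumes neither monotonicity nor bounded variation of the penalties.

### B. FPC with an alternating penalty

> **Algorithm 1.** Run (1) with $\alpha=1$, with $\beta_k=1$ for odd $k$, and with $\beta_k=b/m$ for even $k$. After $T=\lceil Cb\log m\rceil$ iterations, output $\operatorname{sgn}f_{u^T}$.

Only two $n\times n$ matrices have to be inverted. By Theorem 3 below, any sufficiently large constant $b$ gives $|u^T-u^*|\lesssim\tau$ with high probability. The total cost is $O(mn^2+mn\log m)$.

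### C. Related works

For general convex problems, ADMM has an ergodic objective rate $O(1/k)$ [4] and a last-iterate rate $o(k^{-1/2})$ [6]. Halpern acceleration gives a KKT residual $O(1/k)$, and [7] proves this order optimal for linear programs in a linear-span model. Under quadratic growth, an objective rate $O(1/k)$ yields accuracy $\varepsilon$ in $O(\varepsilon^{-2})$ iterations.

The closest result is that of Xu, Liu, Lin and Yang [8], who restart ADMM with increasing penalties. Under quadratic growth, their bound is $\varepsilon^{-1}$ up to logarithms. We obtain $\varepsilon^{-1/2}$ and $\log(1/\varepsilon)$, without restarts, by also using the scarcity of points near the margin. Primal steps of order $1/k$ with dual steps of order $k$ were used by Chambolle and Pock [13] for strongly convex problems.

Minimizing $F_m$ is a linear program, for which primal-dual methods converge linearly [9], [10]. Those rates involve Hoffman constants or the distance to degeneracy of the instance, and are not uniform in $m$.

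Conditions like ours are standard in the asymptotics of linear support vector machines [12]. Shen, Li, Cai and Xia [11] showed for robust regression that noise lets a constant-step subgradient method converge linearly to statistical accuracy. Theorem 1 uses this idea: it shows when a block of ADMM iterations acts as an inexact subgradient step. Nonmonotone step sizes are known to accelerate gradient descent [14], [15]. We know of no earlier exponential separation between nondecreasing and alternating ADMM penalties.

## IV. Iteration Complexity Analysis

The lower bounds hold for perturbations of any distribution of the following kind.

**Definition 2.** The distribution $\rho$ is *smooth* if it has a density $p(x,y)$ continuous in $x\in X$, and $F$ has a minimizer $u^*$ with these properties:

1. The gradient $\nabla f_{u^*}$ does not vanish on the margin $\Gamma=\{(x,y):r^*=0\}$.
2. The part of $\Gamma$ over $\partial X$ has surface measure zero.
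3. The matrix $\int_\Gamma zz^Td\pi$ is positive definite, where $d\pi=p\,|\nabla f_{u^*}|^{-1}dS$.

For such $\rho$, the coarea formula gives $\mathbf P(|r(u)|\le t)\lesssim t$ uniformly for $u$ near $u^*$. It also shows that $\nabla F$ is Lipschitz there, with derivative tending to $\int_\Gamma zz^Td\pi$ at $u^*$. Thus $F$ is strongly convex near $u^*$, and $\rho$ is regular.

For $d=s=1$, an example is $x$ uniform on $[0,1]$ with $\mathbf P(y=1\mid x)=x$, where $f_{u^*}=4x-2$.

Examples exist for all $d$ and $s$. For $d=1$, let $f=2T_s(2x-1)$, with $T_s$ the Chebyshev polynomial. For $d\ge2$, let $f$ be a generic polynomial of degree $s$ that crosses both levels $\pm1$ inside $X$, so that $f\pm1$ are irreducible. In either case, no nonzero polynomial of degree at most $s$ vanishes on both level sets. Start from a constant density and add bumps on $\{|f|<1\}$ for the two labels so that $\mathbf E[z\mathbf 1\{yf<1\}]=0$. Then $f=f_{u^*}$.

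### A. Nondecreasing penalties

**Theorem 2.**

*(i) Let $\rho$ be regular and $\beta_k=(b+k/b)/m$, with $b$ sufficiently large. With high probability,*
$$
|u^k-u^*|\le C_bk^{-2}+C\tau\qquad\text{for all }k\ge1,
$$
*where $C_b$ also depends on $b$.*

*(ii) Let $\rho_0$ be smooth. There are distributions $\rho_\varepsilon$, $0<\varepsilon\le c$, regular with constants independent of $\varepsilon$, with the following property. Let $\varepsilon\ge\tau$ and $K\le c\,\varepsilon^{-1/2}$. Fix, independently of the sample, any nondecreasing positive sequence $(\beta_k)$ and the weights of a convex combination $\bar u$ of $u^1,\dots,u^K$. Then, for at least one $\rho\in\{\rho_0,\rho_\varepsilon\}$,*
$$
\mathbf P_\rho\big(|\bar u-u^*(\rho)|>\varepsilon\big)\ge1/3 .
$$

The proof is in Appendix C. The schedule in (ii) may depend on $m$, on $\varepsilon$ and on both distributions. Hence the optimal worst-case complexity of nondecreasing penalties is $\Theta(\varepsilon^{-1/2})$ for $C\tau\le\varepsilon\le c$, and averaging does not help. By (5), the excess hinge risk in (i) is $O(k^{-4}+\log m/m)$.

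### B. Alternating penalties

Put
$$
\delta_k=\sup_{j\ge k}|u^j-u^*|,\qquad T(\varepsilon)=\inf\{k:\delta_k\le\varepsilon\}.
$$
Thus $T(\varepsilon)$ is the time from which the iterates remain accurate.

**Theorem 3.** *Let $\beta_k$ alternate between two values $\beta_+\ge\beta_-\ge C/m$, and put $\theta=(m^2\beta_-\beta_+)^{-1}$.*

*(i) If $\rho$ is regular, then with high probability, for all $k\ge1$,*
$$
c\,\mathrm e^{-Ck/(m\beta_-)}-C(\theta+\tau)\ \le\ \delta_k\ \le\ C\big(\mathrm e^{-ck/(m\beta_-)}+\theta+\tau\big).
$$

*(ii) Let $\rho_0$ be smooth, with residual $r^*$, and let*
$$
d\rho\ \propto\ \big(1+\tfrac12\cos(\log|r^*|)\,\mathbf 1\{r^*<0\}\big)\,d\rho_0 .
$$
*Then $\rho$ is regular. With high probability, for all $C\tau\le\varepsilon\le c$,*
$$
T(\varepsilon)\ \ge\ c\Big(m\beta_-\log\frac1\varepsilon+\frac1{m\beta_+\varepsilon}\Big).
$$

The proof is in Appendix D. Part (i) gives the first and last rows of the table, for every regular distribution.

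The theorem also says how strongly the penalty must oscillate. Fix the ratio $R=\beta_+/\beta_-$ and optimize over $\beta_-$. For the distribution in (ii),
$$
\log\frac1\varepsilon+\sqrt{\frac{\log(1/\varepsilon)}{R\varepsilon}}\ \lesssim\ \inf_{\beta_-\ge C/m}T(\varepsilon)\ \lesssim\ \Big(1+\frac1{\sqrt{R\varepsilon}}\Big)\log\frac1\varepsilon .\tag{6}
$$
The upper bound uses $m\beta_-=C\max\{1,(R\varepsilon)^{-1/2}\}$ and holds for every regular distribution. In particular, a polylogarithmic worst-case iteration count at statistical accuracy requires $R\ge m^{1/2-o(1)}$.

## V. Conclusion

FPC can reach the accuracy of the empirical minimizer in nearly linear time, but no preassigned nondecreasing penalty guarantees this. Such penalties face a sharp fourth-root barrier, which alternation removes.

The degree is fixed throughout, and we have not tracked how the constants grow with it. Theorem 2(ii) does not cover data-dependent schedules. The two sides of (6) can differ by a factor $\sqrt{\log(1/\varepsilon)}$. We report no numerical experiments.

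## Appendix A. Proofs of Lemma 1 and Proposition 1

*Proof of Lemma 1.* Multiplying the linear system for $u^k$ by $\gamma_k$ gives (2). The $w$-update is the second identity in (3). Optimality of $v^k$ says that $\lambda^k_i$ is a subgradient of $t\mapsto t_+$ at $\nu_i^k$. Equivalently, $\nu_i^k$ is normal to $[0,1]$ at $\lambda_i^k$, which gives the first identity in (3). Substituting $\nu^k$ into (2) at step $k+1$ gives (4). ∎

*Proof of Proposition 1.* By (4) and $Q\succeq\Sigma_m$,
$$
\big(\alpha\gamma|u^{k+1}-u^k|^2+\|z\cdot(u^{k+1}-u^k)\|^2\big)^{1/2}\le\gamma\|2\lambda^k-\lambda^{k-1}\|\le2\gamma .
$$
This gives the second claim. Since $\nu^2-\nu^1=-z\cdot(u^2-u^1)-\gamma(\lambda^2-2\lambda^1)$, it also gives
$$
\Delta_2=\gamma^{-1}\big(\alpha\gamma|u^2-u^1|^2+\|\nu^2-\nu^1\|^2\big)+\gamma\|\lambda^2-\lambda^1\|^2\le16\gamma+\gamma .\qquad∎
$$

## Appendix B. Proof of Theorem 1

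We begin with two lemmas.

**Lemma 2.** *Let $\rho$ be regular. With probability at least $1-1/(2m)$, we have $\Sigma_m\succeq cI$ and $|\mathbf E_mz\lambda^*|\lesssim\tau$, and for all $t\ge0$ and all $u$,*
$$
\mathbf P_m(|r^*|\le t)\lesssim t+\tau,\qquad F_m(u)-F_m(u^*)\ge F(u)-F(u^*)-C\tau|u-u^*|.\tag{7}
$$
*On this event, every minimizer $\hat u$ of $F_m$ satisfies $|\hat u-u^*|\lesssim\tau$, while $c\le|u^1-u^*|\le C$ for all $\alpha$ and $\beta_1$.*

*Proof.* By convexity, $F(u^*+e)-F(u^*)\ge\kappa\min\{|e|^2,|e|\}$. Since $F(0)=1$, we get $|u^*|\lesssim1$. Also $\mathbf E|z\cdot e|\ge\kappa$ for $|e|=1$, so $\mathbf Ezz^T\succeq\kappa^2I$.

Consider the functions $\mathbf 1\{|r^*|\le t\}$ and the coordinates of $z$, $zz^T$ and $z\mathbf 1\{r(u)>0\}$. They form a bounded VC-subgraph class, whose expected uniform deviation is $O(m^{-1/2})$ [16]. By the bounded differences inequality, the uniform deviation is $O(\tau)$ with the stated probability. Integrating the bound for $z\mathbf 1\{r(u)>0\}$ along a segment gives the second part of (7). The bound on $\hat u$ follows, as does $|u^1|\lesssim1$.

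By (2), $\mathbf E_m[(z\cdot u^1)r(u^1)]=\alpha\gamma_1|u^1|^2\ge0$. On the other hand, $t=z\cdot u^*$ satisfies $\mathbf E[t;\,t<1]=0$, so
$$
\mathbf E[t(1-t)]=-\mathbf E[t^2;\,t<1]-\mathbf E[t(t-1);\,t>1]\le-c .
$$
The last step uses $\mathbf P(c\le|r^*|\le\frac12)\ge c$, which follows from (5) and Definition 1. The quadratic function $u\mapsto\mathbf E_m[(z\cdot u)r(u)]$ has bounded coefficients, is nonnegative at $u^1$, and is at most $-c+C\tau$ at $u^*$. Hence $|u^1-u^*|\gtrsim1$. ∎

From now on we work on this event.

**Lemma 3.** *Suppose that $|u^j-\bar u|\le\omega$ for $t<j\le k$, and that $\sum_{t<j\le k}1/\gamma_j\ge1/h$. Then $\lambda^k=\mathbf 1\{r(\bar u)>0\}$ wherever $|r(\bar u)|>B\omega+h$. With $D=|\bar u-u^*|+\omega+h+\tau$,*
$$
|g^k|\lesssim D,\qquad g^k\cdot(\bar u-u^*)\le F(u^*)-F(\bar u)+C(\omega+h+\tau)D .
$$

*Proof.* At such a point, all increments $r(u^j)/\gamma_j$ have the sign of $r(\bar u)$, and their sum has modulus at least one. This proves the first claim.

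By (7), $\lambda^k$ therefore agrees with both $\lambda^*$ and $\mathbf 1\{r(\bar u)>0\}$ outside a set of empirical mass $O(D)$. This bounds $g^k$ and gives
$$
\mathbf E_m\lambda^kr(\bar u)\ge F_m(\bar u)-C(\omega+h)D .
$$
Finally, $g^k\cdot(\bar u-u^*)=\mathbf E_m\lambda^k(r^*-r(\bar u))$ and $\mathbf E_m\lambda^kr^*\le F_m(u^*)$. Now apply (7). ∎

*Proof of Theorem 1.* Until $a$ is fixed, the constants do not depend on it. Define
$$
\xi^k=u^k+\gamma_k\Sigma_m^{-1}(g^k-g^{k-1}).
$$
By (4),
$$
\Sigma_m(\xi^k-\xi^{k-1})=\gamma_k\big(g^k-\alpha(u^k-u^{k-1})\big),\qquad k\ge2.\tag{8}
$$
Write $I_j=(t_{j-1},t_j]$ and $|e|_\Sigma^2=e^T\Sigma_me$, and put
$$
e_j=\xi^{t_j}-u^*,\qquad G_j=\max_{t_{j-1}\le k\le t_j}|g^k|,\qquad V_j=|e_j|_\Sigma^2+a^{3/2}G_j^2 .
$$
Since $|g^k|\le B$, the iterates in $I_1$ are bounded, and $V_1\le C_0$ for a constant $C_0\ge1$.

Let $j\ge2$ and assume $V_{j-1}\le C_0$. Put $\zeta_j=h_{j-1}+\tau$, and let $\omega_j$ be the diameter of $\{u^k,\xi^k:k\in I_{j-1}\cup I_j\}$. By (4), $\omega_j\lesssim a(G_{j-1}+G_j)$.

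Apply Lemma 3 with $\bar u=\xi^{t_{j-1}}$, $t=t_{j-2}$ and $t_{j-1}\le k\le t_j$. It gives $G_j\lesssim|e_{j-1}|+\omega_j+\zeta_j$. For small $a$, it follows that
$$
G_j\lesssim|e_{j-1}|+aG_{j-1}+\zeta_j,\qquad \omega_j\lesssim a(|e_{j-1}|+G_{j-1}+\zeta_j).\tag{9}
$$
Since $e_{j-1}$ is bounded, $F(\bar u)-F(u^*)\ge c|e_{j-1}|^2$. Lemma 3 and Young's inequality give, for $k\in I_j$,
$$
\big(g^k-\alpha(u^k-u^{k-1})\big)\cdot e_{j-1}\le-c|e_{j-1}|^2+C(\omega_j^2+\zeta_j^2).
$$
Sum (8) over $I_j$, expand $|e_j|_\Sigma^2$, and use $|e_j-e_{j-1}|\le\omega_j$:
$$
|e_j|_\Sigma^2\le(1-ca)|e_{j-1}|_\Sigma^2+C\omega_j^2+Ca\zeta_j^2 .
$$
Together with (9), this yields
$$
V_j\le(1-ca+Ca^{3/2})|e_{j-1}|_\Sigma^2+Ca^2G_{j-1}^2+Ca\zeta_j^2\le(1-ca/2)V_{j-1}+Ca\zeta_j^2
$$
for small $a$. Because $\zeta_j\le2a+\tau$, we also get $V_j\le C_0$ when $a$ and $\tau$ are small. So the recursion holds for all $j\ge2$.

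Fix such an $a$. For $k\in I_j$, (9) gives
$$
|u^k-u^*|\le|e_{j-1}|+\omega_j\lesssim V_{j-1}^{1/2}+\zeta_j .
$$
Iterating the recursion, we obtain
$$
|u^k-u^*|^2\lesssim\sum_{0\le i<j}\mathrm e^{-c(j-i)}h_i^2+\tau^2 .
$$
The theorem follows after decreasing $c$. ∎

## Appendix C. Proof of Theorem 2

For fixed $\gamma$, let $S_\gamma:(u,\nu,\lambda)\mapsto(u^+,\nu^+,\lambda^+)$ be the step (2)–(3). Define a norm, nondecreasing in $\gamma$, by
$$
N_\gamma(u,\nu,\lambda)^2=\alpha\gamma|u|^2+\|\nu\|^2+\gamma^2\|\lambda\|^2 .
$$
Call a state *consistent* if $\lambda_i$ is a subgradient of $t_+$ at $\nu_i$ for every $i$. The initial state and all outputs of $S_\gamma$ are consistent. For the difference $\Delta$ of two consistent states, monotonicity of the subdifferential gives
$$
N_\gamma(\Delta)^2\le\alpha\gamma|\Delta u|^2+\|\Delta\nu+\gamma\Delta\lambda\|^2.\tag{10}
$$

Part (a) of the next lemma is classical, as is the monotonicity of the residual for fixed $\gamma$ used in its proof [5].

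**Lemma 4.** *(a) The map $S_\gamma$ is nonexpansive for $N_\gamma$, and two inputs with difference $\Delta$ satisfy $|\Delta u^+|\lesssim N_\gamma(\Delta)$.*

*(b) If $(\gamma_k)$ is nonincreasing, then $\sup_k|u^k|\lesssim1$.*

*Proof.* In $\mathbb R^n\times L^2(\mathbf P_m)$, let $P$ be the orthogonal projection onto $\{(\sqrt{\alpha\gamma}\,u,z\cdot u):u\in\mathbb R^n\}$. Put $U=(\sqrt{\alpha\gamma}\,u,1-\nu)$ and $W=(0,\gamma\lambda)$. Then (2) and (3) give
$$
(\sqrt{\alpha\gamma}\,u^+,z\cdot u^+)=P(U+W),\qquad U^+-W^+=PU-(I-P)W .
$$
The first identity bounds $\Delta u^+$. The second, with (10), gives
$$
N_\gamma(\Delta^+)\le|\Delta(U^+-W^+)|\le N_\gamma(\Delta).\tag{11}
$$
This proves (a).

For (b), consider the residual
$$
\mathcal R_\gamma=|(U^+-W^+)-(U-W)|=|P(U+W)-U| .
$$
By (10) and (11), applying $S_\gamma$ to a consistent state does not increase $\mathcal R_\gamma$. With $g=\mathbf E_mz\lambda$, the identity $\mathcal R_\gamma^2=|PW|^2+|(I-P)U|^2$ reads
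$$
\mathcal R_\gamma^2=\gamma^2g^T(\Sigma_m+\alpha\gamma I)^{-1}g+\min_{u'}\big\{\alpha\gamma|u'-u|^2+\|r(u')-\nu\|^2\big\}.
$$
Both terms are nondecreasing in $\gamma$, and initially $\mathcal R_{\gamma_1}\le1$. Hence, for all $k$,
$$
\|r(u^k)-\nu^{k-1}\|\le1,\qquad|g^{k-1}|\le\sqrt{B^2+\gamma_k}\,/\gamma_k .
$$
By consistency,
$$
F_m(u^k)\le1+\mathbf E_m\lambda^{k-1}\nu^{k-1}\le3+|u^k||g^{k-1}| .
$$
By (7), $F_m(u)\ge c|u|-C$. Thus $|u^k|\lesssim1$ whenever $\gamma_k$ exceeds a suitable constant $\gamma_*$. Moreover, (3) gives $|\nu^k|\le|r(u^k)|$ pointwise.

Choose $\hat\lambda$ with $\mathbf E_mz\hat\lambda=0$ so that $(\hat u,r(\hat u),\hat\lambda)$ is consistent. This state is fixed by every $S_\gamma$. At the first $k$ with $\gamma_k\le\gamma_*$, its $N_{\gamma_k}$-distance from state $k-1$ is bounded. That distance never increases afterwards, so (a) bounds the remaining iterates. ∎

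*Proof of Theorem 2(i).* Here $\gamma_k=b/(k+b^2)\le a$ for large $b$. Form the blocks $I_j=(t_{j-1},t_j]$ greedily, and put $\sigma_j=t_j+b^2$. Then
$$
\log(\sigma_j/\sigma_{j-1})\le4a/b,\qquad |I_j|\ge a\sigma_{j-1}/b,\qquad h_j\le b^2/(a\sigma_{j-1}^2).
$$
Hence $h_i\le C_b\sigma_j^{-2}\mathrm e^{8a(j-i)/b}$ for $0\le i<j$. Take $b\ge8a/c$ and apply Theorem 1. ∎

*Proof of Theorem 2(ii).*

**Step 1: two distributions.** Choose a point of $\Gamma$ in the interior of $X$ at which $p>0$. Near it, for its label, use coordinates $(\varsigma,r^*)\in O\times(-r_0,r_0)$ with $O\subset\Gamma$. Take the box so small that the density in these coordinates varies by a factor of at most two.

Given $(x,y)\sim\rho_0$, define $x'$ as follows. If $(x,y)$ lies in the box and $-\omega<r^*<0$, replace $r^*$ by $-r^*$ with probability $1/2$. Otherwise leave the point unchanged. Let $\rho'$ be the law of $(x',y)$, and mark its associated objects with primes. Then
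$$
\tfrac12\le d\rho'/d\rho_0\le2,\qquad|z'-z|\lesssim\omega,\qquad\mathbf P(x'\ne x)\asymp\omega .
$$
The density bounds show that $F'$ is strongly convex with Lipschitz gradient on a fixed ball around $u^*$, uniformly in $\omega$.

We have $\nabla F'(u^*)=-\mathbf E[z';\,x'\ne x]$. This vector has norm of order $\omega$, because $z'\cdot u^*\ge1-\omega$ at moved points. For small $\omega$, the minimizer of $F'$ is therefore at distance of order $\omega$ from $u^*$, and $\rho'$ is regular with uniform constants. Choose $\omega=C\varepsilon$ so that this distance is at least $3\varepsilon$, and set $\rho_\varepsilon=\rho'$.

**Step 2: the two runs stay close.** Couple the samples by this construction. With probability at least $1-2/m$, both satisfy Lemma 2, and the fraction of moved points is $O(\varepsilon+\tau)=O(\varepsilon)$.

Let $(\tilde u,\tilde\nu,\tilde\lambda)$ be the result of applying the primed map $S'_{\gamma_k}$ to the unprimed state $k-1$. By (2),
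$$
Q_k'(\tilde u-u^k)=\mathbf E_m\big[(z'-z)(1-\nu^{k-1}+\gamma_k\lambda^{k-1})\big]-(\Sigma_m'-\Sigma_m)u^k .
$$
Lemma 4(b) and (3) give the pointwise bounds
$$
|\nu^{k-1}|\lesssim1,\qquad \gamma_k\lambda^{k-1}\le\sum_{j<k}\frac{\gamma_k}{\gamma_j}|r(u^j)|\lesssim k .
$$
Thus $(1+\alpha\gamma_k)|\tilde u-u^k|\lesssim k\varepsilon^2$. By (3),
$$
\|\tilde\nu-\nu^k+\gamma_k(\tilde\lambda-\lambda^k)\|=\|z'\cdot\tilde u-z\cdot u^k\|\lesssim k\varepsilon^2+\varepsilon^{3/2}.
$$
By (10), changing the data therefore changes one step by $O(\varepsilon^{3/2})$ in $N_{\gamma_k}$, as long as $k\le\varepsilon^{-1/2}$.

The primed steps are nonexpansive, and the norms $N_{\gamma_k}$ are nonincreasing in $k$. So these errors at most add up, and Lemma 4(a) gives
$$
\max_{k\le K}|u'^k-u^k|\le CK\varepsilon^{3/2}<\varepsilon\qquad\text{for }K\le c\,\varepsilon^{-1/2}.
$$
The two outputs are less than $\varepsilon$ apart, while their targets are at least $3\varepsilon$ apart. The two failure probabilities thus sum to at least $1-2/m$. ∎

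## Appendix D. Proof of Theorem 3

Put $\bar\gamma=1/(m\beta_-)$ and $\underline\gamma=1/(m\beta_+)$, so that $\theta=\bar\gamma\underline\gamma$. By hypothesis, $\bar\gamma$ is below a small constant.

*Proof of Theorem 3(i).* Use blocks of $\lceil a/(\bar\gamma+\underline\gamma)\rceil$ periods in Theorem 1. Then $h_j\lesssim\theta$ for $j\ge1$, and $j\gtrsim\bar\gamma k$ for $k\in I_j$. This gives the upper bound. In particular, the iterates are bounded.

For the lower bound, let $\ell=2\lfloor c_1/\bar\gamma\rfloor\ge2$ with $c_1$ small, and put
$$
q_i=\delta_{1+i\ell}+2\underline\gamma/\ell+\tau .
$$
Lemma 3, with $\bar u=u^*$ and $t=i\ell$, gives $|g^k|\lesssim q_i$ for $k\ge(i+1)\ell$. Since $\delta_k\le\delta_{k+1}+|u^{k+1}-u^k|$, equation (4) yields
$$
q_{i+1}-q_{i+2}\le C\bar\gamma\ell\,q_i\le q_i/4 .
$$
Similarly, $q_0-q_1\le C\bar\gamma\ell\le q_0/2$, because $q_0\ge c$ by Lemma 2. Induction gives $q_{i+1}\ge q_i/2$, so $q_i\ge c2^{-i}$. As $\underline\gamma/\ell\lesssim\theta$, the lower bound follows. ∎

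Part (ii) needs two more lemmas. Call $\varphi$ a *$K$-step profile* if it is obtained from $0$ by $K$ operations $\varphi\mapsto\Pi(\varphi+L_j(z))$, where each $L_j$ is affine with coefficients in $[-m,m]$. For any $[0,1]$-valued function $\varphi$, put
$$
\psi_{\varphi,h}=\Pi(\varphi+r^*/h)-\lambda^* .
$$

**Lemma 5.** *Let $\rho$ be regular. With probability at least $1-1/(2m)$, we have $|(\mathbf E_m-\mathbf E)\psi_{\varphi,h}|\lesssim\tau$ for all $K\le1/\tau$, all $K$-step profiles $\varphi$, and all $h\in[\tau,1/K]$.*

*Proof.* Each function is bounded by one and supported on $\{|r^*|\le1/K\}$, so its variance is $O(1/K)$. It has $(n+1)K+1$ parameters, whose ranges and Lipschitz constants are polynomial in $m$. The class thus has a uniform $1/m$-net of log-cardinality $O(K\log m)$. Bernstein's inequality and a union bound, also over $K$, give the deviation $O(\tau+K\tau^2)=O(\tau)$. ∎

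**Lemma 6.** *Let $\rho$ be as in Theorem 3(ii). There is $c_2>0$ with the following property. Let $\varphi$ be $[0,1]$-valued and $L$-Lipschitz in $x$ on a fixed neighborhood of $X$. If $H(1+L)$ is small enough, then some $h'\in[\mathrm e^{-2\pi}H,H]$ satisfies*
$$
|\mathbf E\psi_{\varphi,h}|\ge c_2h\qquad\text{for all }h\in[(1-c_2)h',h'].
$$

*Proof.* Use coordinates $(\varsigma,r^*)$ in a tubular neighborhood of $\Gamma$, and substitute $r^*=ht$. The integrand vanishes for $|t|>1$. In these coordinates, the density of $\rho_0$ is bounded and tends almost everywhere to that of $\pi$ as $r^*\to0$. Replacing $\varphi$ by its value at $r^*=0$ costs $O(Lh)$.

For a number $\varphi\in[0,1]$,
$$
\int\big(\Pi(\varphi+t)-\mathbf 1\{t>0\}\big)\,dt=\varphi-\tfrac12,\qquad
\int_0^\varphi(\varphi-t)\,t^{\mathrm i}\,dt=\frac{\varphi^{2+\mathrm i}}{(1+\mathrm i)(2+\mathrm i)} .
$$
Let $\bar\pi=\pi/\pi(\Gamma)$, and let $Z$ be the normalizing constant of $\rho$. Dominated convergence gives
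$$
\frac{Z\,\mathbf E\psi_{\varphi,h}}{\pi(\Gamma)\,h}=\int(\varphi-\tfrac12)\,d\bar\pi+\operatorname{Re}\frac{h^{\mathrm i}\int\varphi^{2+\mathrm i}d\bar\pi}{2(1+\mathrm i)(2+\mathrm i)}+O(Lh)+o(1),
$$
where the $o(1)$ term, as $h\to0$, is uniform in $\varphi$.

If the first term has modulus below $1/6$, then $\int\varphi^2d\bar\pi\ge1/9$. Since
$$
\operatorname{Re}\varphi^{2+\mathrm i}\ge\varphi^2-\tfrac12(\varphi\log\varphi)^2\ge\varphi^2-\tfrac1{2\mathrm e^2},
$$
we then have $|\int\varphi^{2+\mathrm i}d\bar\pi|>1/25$. In either case, as $\log h$ runs through a period, the sum of the two main terms reaches an absolute positive constant in modulus. That sum is $1$-Lipschitz in $\log h$, and the claim follows. ∎

*Proof of Theorem 3(ii).* The reweighting is constant on $\{r^*>0\}$, so it preserves $\mathbf E[z\lambda^*]=0$ and the minimizer. It is bounded above and below, and
$$
F(u)-F(u^*)=\mathbf E[r(u)_+-\lambda^*r(u)]
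$$
has a nonnegative integrand. Hence $\rho$ is regular. Work on the events of Lemmas 2 and 5. We claim that, for every $K\ge1$,
$$
\delta_K+\tau\gtrsim\min\{\underline\gamma/K,\ \theta\}.\tag{12}
$$

Put $\delta=\delta_K$ and $H=c_0\min\{\underline\gamma/K,\theta\}$, with $c_0$ a small constant. We may assume $\delta+\tau\le\mathrm e^{-2\pi}H/2$, since otherwise (12) holds.

**Step 1: an unbalanced scale.** The recursion (3) defines $\varphi=\lambda^K$ at every $(x,y)$, whether or not it is a sample point. The iterates are bounded and $\underline\gamma\ge\tau$. So $\varphi$ is a $K$-step profile with Lipschitz constant $O(K/\underline\gamma)$.

For $k>K$, let $h(k)=\big(\sum_{K<j\le k}1/\gamma_j\big)^{-1}$. This sequence starts above $H$ and decreases to zero, and its reciprocal has increments at most $1/\underline\gamma$. Thus every interval $[h'/(1+c_0),h']$ with $h'\le H$ contains one of its terms. By Lemmas 5 and 6, for small $c_0$ there is a $k$ such that $h=h(k)$ satisfies
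$$
\mathrm e^{-2\pi}H/2\le h\le H,\qquad|\mathbf E_m\psi_{\varphi,h}|\ge c_2h-C\tau .
$$

Repeated clipping with increments of one sign is the same as clipping their sum. Since $\Pi$ is nonexpansive,
$$
|\lambda^k-\Pi(\varphi+r^*/h)|\le B\delta/h .
$$
By Lemma 3, both functions equal $\lambda^*$ outside the layer $\{|r^*|\le B\delta+h\}$, whose empirical mass is $O(h)$. Using $z\cdot u^*=1-r^*$ and $|\mathbf E_mz\lambda^*|\lesssim\tau$, we obtain
$$
u^*\cdot g^k=\mathbf E_m\psi_{\varphi,h}+O(\delta+\tau+h^2).\tag{13}
$$

**Step 2: accuracy forces balance.** For $j>k$, the multipliers change only in the same layer, and by $O(h/\underline\gamma)$ per step. Hence $|g^j-g^{j-1}|\lesssim h^2/\underline\gamma$.

Sum (4) over the $2\lceil1/\bar\gamma\rceil$ indices following $k$. Over this range, $\sum\gamma_j\asymp1$ and $|g^j-g^k|\lesssim h^2/\theta$. The left side sums to $O(\delta)$: its $\Sigma_m$ part telescopes, and its remaining part is at most $2\alpha\delta\sum\gamma_{j+1}$. Therefore
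$$
|g^k|\lesssim\delta+h^2/\theta .
$$
With (13), this gives $c_2h\le C(\delta+\tau+c_0h)$, where $C$ does not depend on $c_0$. A small $c_0$ proves (12).

**Step 3: the iteration count.** We may assume that $K=T(\varepsilon)$ is finite. If $\theta\le\sqrt\varepsilon$, part (i) gives $K\gtrsim\bar\gamma^{-1}\log(1/\varepsilon)$.

By (12), either $K\gtrsim\underline\gamma/\varepsilon$ or $\theta\lesssim\varepsilon$. In the second case the previous bound applies, and $\underline\gamma/\varepsilon\lesssim1/\bar\gamma\lesssim K$. So $K\gtrsim\underline\gamma/\varepsilon$ always.

Finally, if $\theta>\sqrt\varepsilon$, then $\underline\gamma/\varepsilon\ge\bar\gamma^{-1}\varepsilon^{-1/2}\ge\bar\gamma^{-1}\log(1/\varepsilon)$. Both lower bounds therefore hold in all cases. ∎

## References

[1] J. Zeng, M. Wu, S.-B. Lin and D.-X. Zhou, "Fast polynomial kernel classification for massive data," arXiv:1911.10558.

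[2] S. Boyd, N. Parikh, E. Chu, B. Peleato and J. Eckstein, "Distributed optimization and statistical learning via the alternating direction method of multipliers," *Found. Trends Mach. Learn.*, vol. 3, 2011.

[3] T. Goldstein, G. Taylor, K. Barabin and K. Sayre, "Unwrapping ADMM: Efficient distributed computing via transpose reduction," arXiv:1504.02147.

[4] B. He and X. Yuan, "On the $O(1/n)$ convergence rate of the Douglas–Rachford alternating direction method," *SIAM J. Numer. Anal.*, vol. 50, 2012.

[5] B. He and X. Yuan, "On non-ergodic convergence rate of Douglas–Rachford alternating direction method of multipliers," *Numer. Math.*, vol. 130, 2015.

[6] D. Davis and W. Yin, "Convergence rate analysis of several splitting schemes," arXiv:1406.4834.

[7] K. Chen, D. Sun, Y. Yuan, G. Zhang and X. Zhao, "ADMM fails to achieve an $O(K^{-1})$ ergodic KKT residual bound," arXiv:2608.16610.

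[8] Y. Xu, M. Liu, Q. Lin and T. Yang, "ADMM without a fixed penalty parameter: Faster convergence with new adaptive penalization," *NeurIPS*, 2017.

[9] H. Lu and J. Yang, "On the geometry and refined rate of primal-dual hybrid gradient for linear programming," arXiv:2307.03664.

[10] D. Applegate, O. Hinder, H. Lu and M. Lubin, "Faster first-order primal-dual methods for linear programming using restarts and sharpness," arXiv:2105.12715.

[11] Y. Shen, J. Li, J.-F. Cai and D. Xia, "Computationally efficient and statistically optimal robust high-dimensional linear regression," arXiv:2305.06199.

[12] J.-Y. Koo, Y. Lee, Y. Kim and C. Park, "A Bahadur representation of the linear support vector machine," *J. Mach. Learn. Res.*, vol. 9, 2008.

[13] A. Chambolle and T. Pock, "A first-order primal-dual algorithm for convex problems with applications to imaging," *J. Math. Imaging Vis.*, vol. 40, 2011.

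[14] B. Grimmer, "Provably faster gradient descent via long steps," *SIAM J. Optim.*, vol. 34, 2024.

[15] J. M. Altschuler and P. A. Parrilo, "Acceleration by stepsize hedging I: Multi-step descent and the silver stepsize schedule," arXiv:2309.07879.

[16] A. W. van der Vaart and J. A. Wellner, *Weak Convergence and Empirical Processes*. Springer, 1996.
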